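\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Learning Single- and Multi-Index Models with Plain SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for shallow networks on Gaussian index models with an arbitrary unknown link usually modify training: they tie the directions, freeze or resample the biases, or train the layers in turn. We show that a network with weight normalization needs none of these modifications. Mini-batch SGD on the square loss, applied to all parameters of a shallow ReLU network with one constant step size and a small Gaussian initialization, learns every single-index model of information exponent $s$ from $O(d^{s-1+1/s})$ samples. A warm-up of a bounded number of steps brings the exponent arbitrarily close to $\max\{s-1,1\}$. With random polynomial activations, constant-step SGD learns \emph{every} multi-index model from $O(d^p)$ samples, where $p$ depends on the link but not on the accuracy. In both results, the width and the number of iterations are independent of the dimension $d$.
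\end{abstract}

\tableofcontents

\section{Introduction}

Index models are the standard test of whether a neural network adapts to hidden low-dimensional structure. The target is $F^*(x)=f_*(U^\top x)$, where the frame $U\in\RR^{d\times r}$ and the link $f_*$ are unknown and $r$ is small. Kernel methods need a number of samples whose exponent in $d$ grows with the degree required to approximate $f_*$. A network can do better if training finds $U$ and also keeps enough variety among its neurons to fit $f_*$.

Bietti, Bruna, Sanford and Song \cite{BBSS} proved that gradient flow achieves both goals when $r=1$. They use $\widetilde O(d^s)$ samples for a link of information exponent $s\ge3$. Their neurons share one direction, their biases are frozen, and their output layer is switched on only after a warm start. They asked whether these restrictions can be removed, and whether the analysis extends to discrete time, to rougher links and to $r>1$.

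Later work reduced the sample complexity, mostly by modifying training further. The obstacle to analyzing unmodified training is that the two goals conflict. To align many neurons, the first layer should be fast compared with the second. To fit an arbitrary link, it should be slow, so that the neurons do not collapse onto a few features. A training schedule usually resolves this conflict by hand.

We show that weight normalization, together with a finite step size, resolves it automatically. The gradient of a normalized neuron is orthogonal to its weight vector and inversely proportional to its norm. A neuron of small norm therefore takes a very long step. That step turns the neuron towards the gradient and leaves it with so large a norm that it effectively stops turning. The size of the overshoot is set by the initialization and costs nothing in the loss.

Our main results are the following.
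\begin{itemize}
\item For ReLU networks, plain SGD with a constant step size learns every single-index model from $O(d^{s-1+1/s})$ samples (Theorem~\ref{thm:relu}). The directions are untied, the biases are trained, and the link need only have a fourth moment. A short warm-up, shared by all parameters, lowers the exponent towards $\max\{s-1,1\}$. The theorem also covers multi-index models with a nondegenerate leading term, such as $z_1\cdots z_r$.
\item For networks with random polynomial activations, plain SGD with a constant step size learns every multi-index model, with no genericity or orthogonality assumption (Theorem~\ref{thm:all}). Here the neurons must interact. The gradients of the target may lie in a proper algebraic cone, and we show that the network's own output removes this degeneracy.
\end{itemize}

These results fall short of the leap conjecture of \cite{ABM}, because our multi-index bound does not exploit staircase structure. They also do not reach the best sample complexity of dedicated algorithms. What they establish is global convergence, for arbitrary links and at a width independent of $d$, of a training rule that never treats the layers separately.

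\section{Related Work}

\paragraph{Single-index and multi-index models.}
The information exponent governs the methods of \cite{DH,BGJ}. With a known link, online SGD with small steps uses about $d^{\max\{s-1,1\}}$ samples \cite{BGJ}. Dedicated estimators use $d^{\max\{k/2,1\}}$ samples, where $k$ is the generative exponent or the generative leap \cite{DPLB,DLB}. Networks approach such rates when they are trained layer by layer, with batch reuse, modified losses or perturbed weights \cite{LOSW,CWLYW,ZWFL}. We take the idea of giving each neuron a random polynomial activation from \cite{LOSW}.

\paragraph{Large gradient steps.}
A large step on the first layer, followed by a separate fit of the second layer, is analyzed in \cite{BESWWY,DLS,DKLPS}. In particular, \cite{DKLPS} identifies $d^s$ as the batch size needed for one step. Several large steps act as tensor power iteration \cite{RM,ADKLPS}. Our gradient estimates follow these works. The new points are that one unchanged update rule produces both stages and the switch between them, and that it can handle all multi-index links.

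\paragraph{Joint training.}
The mean-field theorem of \cite{CB} allows general targets, but it needs infinite width and assumes that the flow converges. Finite-width analyses of unmodified training treat special targets, such as quartic links \cite{MHDGM}, XOR \cite{Gla} and orthogonal additive models \cite{RNWL,ZXDF}. We know of no earlier result for arbitrary links in which all parameters of a shallow network, of width independent of $d$, are trained with one constant step size.

\paragraph{Normalization.}
Weight normalization was introduced in \cite{SK}, where it is observed that gradient steps increase the norm and thereby lower the effective step size. This self-tuning is used in \cite{WWB,ALL} to prove convergence to stationary points. We use an extreme form of it. Our fitting stage is a lazy-training argument in the sense of \cite{COB}.

\section{Preliminaries}\label{sec:prelim}

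The inputs are $x\sim\gamma_d=\cN(0,I_d)$ and the labels are
\[
y=F^*(x)+\xi=f_*(U^\top x)+\xi ,
\]
where $U^\top U=I_r$ and $\xi\sim\cN(0,\sigma^2)$ is independent noise with $\sigma\ge0$. We assume that $f_*\in L^4(\gamma_r)$, $\EE f_*=0$ and $\|f_*\|=1$. Norms and inner products of functions are those of $L^2$ of the Gaussian measure. The quantities $r$, $f_*$ and $\sigma$ do not depend on $d$. We write $\gamma$ and $\Phi$ for the standard normal density and distribution function.

\paragraph{Shallow networks with normalized weights.}
We consider
\begin{equation}\label{eq:net}
G(x)=\frac1{\sqrt N}\sum_{j=1}^N c_j\,\phi(\ip{w_j}{x}+b_j),\qquad w_j=\frac{v_j}{\|v_j\|},
\end{equation}
with $\phi(t)=\max\{0,t\}$ and parameters $\Theta=(c_j,b_j,v_j)_{j\le N}$. The overlap of neuron $j$ is $m_j=U^\top w_j$.

\paragraph{Plain SGD.}
At each time $t\ge0$ we draw $n$ fresh samples and set
\begin{equation}\label{eq:sgd}
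\Theta_{t+1}=\Theta_t-\eta_t\nabla_\Theta\,\frac1{2n}\sum_{i=1}^n\big(y_i-G(x_i)\big)^2 .
\end{equation}
There is no projection, penalty, added noise or reinitialization. We write $G_t$ for the network at time $t$.

Let $\widehat\EE$ be the batch average and $\Pi_j=I-w_jw_j^\top$. Define
\[
\hat V_j=\widehat\EE\big[(y-G)\,\phi(\ip{w_j}x+b_j)\big],\qquad
\hat g_j=\widehat\EE\big[(y-G)\,\phi'(\ip{w_j}x+b_j)\,\Pi_jx\big].
\]
Then \eqref{eq:sgd} reads
\begin{equation}\label{eq:updates}
c_j^+=c_j+\frac{\eta_t}{\sqrt N}\hat V_j,\qquad
b_j^+=b_j+\frac{\eta_tc_j}{\sqrt N}\widehat\EE[(y-G)\phi'],\qquad
v_j^+=v_j+\frac{\eta_tc_j}{\sqrt N\|v_j\|}\hat g_j .
\end{equation}

\paragraph{Geometry of a step.}
Let $\Delta_j=\|v_j^+-v_j\|$. Since $\hat g_j\perp v_j$, and since $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a'\|$, we have
\begin{equation}\label{eq:geom}
\|v_j^+\|^2=\|v_j\|^2+\Delta_j^2,\qquad
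\|w_j^+-w_j\|\le\frac{2\Delta_j}{\|v_j\|},\qquad
\Big\|w_j^+-\sign(c_j)\frac{\hat g_j}{\|\hat g_j\|}\Big\|\le\frac{2\|v_j\|}{\Delta_j}.
\end{equation}

\paragraph{Hermite decomposition.}
Let $h_l$ be the orthonormal Hermite polynomials. For unit vectors $w,w'$,
\[
\EE[h_l(\ip wx)h_{l'}(\ip{w'}x)]=\mathbf 1_{l=l'}\ip w{w'}^l
\]
(see \cite[Chapter 11]{OD}). For a subspace $S\subseteq\RR^r$, let $\cH_l(S)$ be the span of the functions $h_l(\ip u\cdot)$ with $u\in S$ a unit vector. Then $L^2(\gamma_r)=\bigoplus_l\cH_l(\RR^r)$.

The degree-$l$ component of $f_*$ corresponds isometrically to a symmetric tensor $T_l$. We put $P_l(m)=\ip{T_l}{m^{\otimes l}}$, so that $\EE[y\,h_l(\ip wx)]=P_l(U^\top w)$ for unit $w$. Let
\[
E_l=\spn\{\nabla P_i(m):\ i\le l,\ m\in\RR^r\}.
\]
The degree-$l$ component of $f_*$ lies in $\cH_l(E_l)$. After discarding directions on which $f_*$ does not depend, we may assume that $E_l=\RR^r$ for large $l$.

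\begin{definition}[Exponents]
The \emph{information exponent} is $s=\min\{l:P_l\ne0\}$. The \emph{spanning degree} is $p=\min\{l:E_l=\RR^r\}$.
\end{definition}

Both are finite and independent of the target accuracy. When $r=1$ they are equal.

\paragraph{Asymptotic notation.}
The symbols $O_P$, $o_P$ and ``w.h.p.'' refer to $d\to\infty$, with the width and the number of steps fixed. For vectors they refer to the Euclidean norm.

\section{Approximation with Fixed Directions}\label{sec:approx}

We begin with the $r$-dimensional problem that remains once each neuron has settled on a direction $Uu_j$, with $u_j\in\mathbb S^{r-1}$. The proofs are in Appendix~\ref{app:approx}.

\subsection{The limiting kernel}

Write $\phi_{u,b}(z)=\phi(\ip uz+b)$. For a finite measure $\pi$ on pairs $(u,b)$, let $\Sigma_\pi=\int\phi_{u,b}\otimes\phi_{u,b}\,d\pi$. The regularized approximation error is
\[
\cA_\pi(\lambda)=\lambda\ip{f_*}{(\Sigma_\pi+\lambda)^{-1}f_*}
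=\inf_h\Big\|f_*-\int h\,\phi_{u,b}\,d\pi\Big\|^2+\lambda\int h^2d\pi .
\]
Fix a law $\pi_0$ on $\mathbb S^{r-1}$ that is symmetric under $u\mapsto-u$ and gives no mass to the zero set of any nonzero homogeneous polynomial. Training may correlate the sign of a direction with the bias, so we need some slack.

\begin{definition}
A law $\pi$ is \emph{$M$-regular} if its $b$-marginal is $\cN(0,1)$ and $\pi\ge e^{-M(1+b^2)}\,\pi_0\otimes\gamma$ as measures.
\end{definition}

\begin{lemma}[Approximation error]\label{lem:approx}
For each $M\ge0$, $\cA_\pi(\lambda)\to0$ as $\lambda\to0$, uniformly over $M$-regular laws. If $r=1$ and $f_*$ is Lipschitz, then $\cA_\pi(\lambda)\le\epsilon$ for $\lambda\le\epsilon^C/C$ and $\epsilon\in(0,1)$. Here $C$ depends only on $M$ and the Lipschitz constant.
\end{lemma}

\subsection{Training the biases and the output layer}

Consider gradient descent in $(c,b)$ on the \emph{reduced loss}
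\begin{equation}\label{eq:reduced}
\tfrac12\|f_*-\bar G\|^2,\qquad \bar G=\frac1{\sqrt N}\sum_jc_j\phi_{u_j,b_j}.
\end{equation}

\begin{lemma}[Fitting the link]\label{lem:fit}
Let $(u_j,b_j)$ be i.i.d.\ from a law $\pi$ with $b$-marginal $\cN(0,1)$. Run gradient descent on \eqref{eq:reduced} from $c=0$ with step size $1/2$. If $N\ge100T^3/\delta$, then with probability at least $1-\delta$,
\[
\|f_*-\bar G_T\|\le\sqrt{\cA_\pi(2/T)}+T\sqrt{\frac{12}{\delta N}}+\frac{18T^3}N .
\]
\end{lemma}

\section{Gradients near the Equator}\label{sec:grad}

We next describe the batch gradient while the overlaps and the output weights are small. Expand $\phi(\cdot+b)=\sum_l\beta_l(b)h_l$. Gaussian integration by parts gives $\beta_1=\Phi$ and $\beta_l=\gamma^{(l-2)}/\sqrt{l!}$ for $l\ge2$. Thus each $\beta_l$ with $l\ge 1$ has finitely many zeros. Put $\nu(b)^2=(1+\sigma^2)\Phi(b)$.

\begin{lemma}[Signal and noise]\label{lem:grad}
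Let $n\ge d$. Suppose that at some time $m_j=O_P(\lambda)$ with $\lambda\to0$, $b=O_P(1)$ and $c=O_P(n^{-1/2})$. Then $\hat V_j=O_P(\lambda^s+n^{-1/2})$ and
\[
\hat g_j=\beta_s(b_j)\,U\nabla P_s(m_j)+Z_j+O_P(\lambda^s+n^{-1/2}),
\]
where $U^\top Z_j=0$ and $\|Z_j\|=\sqrt{d/n}\,\big(\nu(b_j)+o_P(1)\big)$.
\end{lemma}

The proof is in Appendix~\ref{app:grad}. By \eqref{eq:geom}, a long step turns an overlap of order $\lambda$ into one of order $\min\{1,\lambda^{s-1}\sqrt{n/d}\}$. Within the index space, it applies the map $\nabla P_s$. The following condition ensures that this map keeps the directions spread out.

\begin{assumption}[Nondegenerate leading term]\label{ass:nondeg}
Either $r=1$, or $\det\nabla^2P_s$ is not identically zero.
\end{assumption}

Every single-index model satisfies this assumption. So do the links with leading term $z_1\cdots z_r$, or $\sum_ih_s(z_i)$ with $s\ge2$. It fails when $p>s$. It can also fail when $p=s$: the gradients of Perazzo's cubic $m_1m_4^2+m_2m_4m_5+m_3m_5^2$ span $\RR^5$, but they all lie in the cone $u_1u_3=u_2^2$. Theorem~\ref{thm:all} covers these cases.

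\section{Training Dynamics and Generalization Guarantees}\label{sec:main}

We initialize the ReLU network with independent Gaussians,
\[
v_j(0)\sim\cN(0,\rho^2I_d/d),\qquad c_j(0)\sim\cN(0,\zeta^2),\qquad b_j(0)\sim\cN(0,1).
\]
For an integer $L\ge1$, which will be the number of long steps, let
\[
q_L=1+(s-1)+\dots+(s-1)^{L-1},\qquad \omega=d^{-10(s+2)(L+1)} .
\]

\begin{theorem}[Plain SGD on a ReLU network]\label{thm:relu}
Let $f_*$ have information exponent $s$ and satisfy Assumption~\ref{ass:nondeg}. Run \eqref{eq:sgd} on the network \eqref{eq:net} in either of the following settings.
\begin{enumerate}
\item[(i)] \emph{Constant step size.} Here $s\ge2$, $L=2$, $\eta_t\equiv\frac12$ and $(\rho,\zeta)=(\omega^2,\omega^3)$.
\item[(ii)] \emph{Warm-up for $L-1$ steps.} Here $L\ge1$, with $L=1$ if $s=1$. The step sizes are $\eta_t=\frac12\omega^{8\max\{L-1-t,0\}}$, and $(\rho,\zeta)=(\omega^{4L-1},\omega^2)$.
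\end{enumerate}
For all $\epsilon,\delta\in(0,1)$ there are $T$ and $N_0$, independent of $d$, with the following property. For every $N\ge N_0$ there are $A$ and $d_0$ such that, for $d\ge d_0$ and batch size $n=\lceil A\,d^{s-1+1/q_L}\rceil$,
\[
\PP\big(\|G_{L+T}-F^*\|^2\le\epsilon\big)\ge1-\delta .
\]
If $r=1$ and $f_*$ is Lipschitz, then $T$ and $N_0$ are polynomial in $1/\epsilon$ for fixed $\delta$.
\end{theorem}

Setting (ii) with $L=1$ also has a constant step size. A constant step size therefore uses $O(d^{s-1+1/s})$ samples in total, for every $s\ge1$. For $s=1,2,3$ this is $d$, $d^{3/2}$ and $d^{7/3}$, compared with $d^2$, $d^{5/2}$ and $d^3$ for the ReLU network of \cite{BBSS}. For $s\ge2$, the exponent in setting (ii) tends to $s-1$ as $L$ grows. That is the exponent of online SGD with a known link \cite{BGJ}.

The proof, in Appendix~\ref{app:relu}, has three parts.
\begin{itemize}
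\item Each of the first $L$ steps is long, because $\eta_t|c_j|$ increases sharply from one step to the next. In setting (i), the increase comes from the output weight, which jumps from $\zeta$ to order $n^{-1/2}$ at its first update.
\item After these steps, every neuron lies close to the index space and has norm at least $d$.
\item The directions then barely move, and the other parameters follow gradient descent on \eqref{eq:reduced}.
\end{itemize}

\paragraph{Arbitrary multi-index models.}
To remove Assumption~\ref{ass:nondeg}, we give each neuron its own polynomial activation. Fix $J\ge p$ and let
\begin{equation}\label{eq:net2}
G(x)=c_0+\frac1{\sqrt N}\sum_{j=1}^Nc_j\,\phi_j\Big(\frac{\ip{v_j}x}{\|v_j\|}\Big),\qquad
\phi_j=\chi_ja_{j0}+\sum_{l=o_j}^Ja_{jl}h_l .
\end{equation}
The activations are drawn once, independently of each other and of the data. The \emph{order} $o_j$ is uniform on $\{1,\dots,p\}$, the bit $\chi_j$ is uniform on $\{0,1\}$, and the $a_{jl}$ are uniform on $[-1,1]$, all independently. We call neuron $j$ a \emph{scout} if $\chi_j=1$ and a \emph{follower} otherwise.

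SGD trains $c_0$ and all $(c_j,v_j)$. With $\omega=d^{-4(p+1)}$, the initialization is
\[
c_0(0)=1,\qquad c_j(0)=\omega\chi_j,\qquad v_j(0)\sim\cN(0,\omega^4I_d/d).
\]

\begin{theorem}[Plain SGD learns every multi-index model]\label{thm:all}
Let $f_*$ be any link as in Section~\ref{sec:prelim}, with spanning degree $p$. Let $\epsilon,\delta\in(0,1)$, and choose $J\ge p$ with $\sum_{l>J}\|T_l\|^2\le\epsilon/4$. Suppose that
\[
N\ge Cp\Big(\tbinom{r+J}{r}+\log\frac p\delta\Big)
\]
for a sufficiently large universal constant $C$. Then there are $T$, $A$ and $d_0$ such that, for $d\ge d_0$, SGD on \eqref{eq:net2} with $\eta_t\equiv1/(J+2)$ and $n=\lceil Ad^p\rceil$ satisfies
\[
\PP\big(\|G_{2+T}-F^*\|^2\le\epsilon\big)\ge1-\delta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:all}. The scouts take a long step at time $0$. Together they span the index space, although they may lie in a proper cone. At the same step, the constant residual gives them output weights of order one. The followers take their long step at time $1$, when they see the target minus the output of the scouts. This difference is almost surely nondegenerate, so the followers spread over the index space.

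We add three remarks.
\begin{itemize}
\item The initialization and the step sizes use the link only through $s$, or through $p$ and $J$. All scales are polynomial in $d$.
\item The finite step size is essential to the proof, since gradient flow conserves $\|v_j\|$.
\item The constants $A$ and $d_0$ depend on $\epsilon$ and are not explicit. In this respect our guarantee is weaker than the non-asymptotic excess risk bounds of \cite{BBSS}.
\end{itemize}

\section{Conclusion}

A shallow network with normalized weights can learn an arbitrary link with all of its parameters trained by the same rule. The separation between finding the index space and fitting the link comes from the growth of the weight norms. Several questions remain open.

\paragraph{Later leaps.}
The staircase $z_1+z_1z_2+z_1z_2z_3$ has leap one but spanning degree three. To reach the leap exponent by our method, long steps would have to recur after a partial fit.

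\paragraph{Optimal sample complexity.}
We do not know whether plain SGD on \eqref{eq:net} can reach the generative-exponent rate of \cite{DPLB}.

\paragraph{Other initializations and architectures.}
Our proof uses normalization and a small initialization. It says nothing about gradient flow or about unnormalized networks. It also leaves open whether Theorem~\ref{thm:all} holds for the ReLU.

\begin{thebibliography}{99}\small
\bibitem{ABM} E. Abbe, E. Boix-Adser\`a, T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT 2023.
\bibitem{ADKLPS} L. Arnaboldi, Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. Online learning and information exponents: on the importance of batch size, and time/complexity tradeoffs. ICML 2024.
\bibitem{ALL} S. Arora, Z. Li, K. Lyu. Theoretical analysis of auto rate-tuning by batch normalization. ICLR 2019.
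\bibitem{BESWWY} J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. NeurIPS 2022.
\bibitem{BGJ} G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
\bibitem{BBSS} A. Bietti, J. Bruna, C. Sanford, M. J. Song. Learning single-index models with shallow neural networks. NeurIPS 2022.
\bibitem{CWLYW} S. Chen, B. Wu, M. Lu, Z. Yang, T. Wang. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.
\bibitem{CB} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS 2018.
\bibitem{COB} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.
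\bibitem{DLB} A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem{DLS} A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT 2022.
\bibitem{DPLB} A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. COLT 2024.
\bibitem{DKLPS} Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. JMLR, 2024.
\bibitem{DH} R. Dudeja, D. Hsu. Learning single-index models in Gaussian space. COLT 2018.
\bibitem{Gla} M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: a case study in the XOR problem. ICLR 2024.
\bibitem{LOSW} J. D. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS 2024.
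\bibitem{MHDGM} A. Mahankali, J. Z. HaoChen, K. Dong, M. Glasgow, T. Ma. Beyond NTK with vanilla gradient descent. NeurIPS 2023.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{RNWL} Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. 2025.
\bibitem{RM} E. Richard, A. Montanari. A statistical model for tensor PCA. NeurIPS 2014.
\bibitem{SK} T. Salimans, D. Kingma. Weight normalization: a simple reparameterization to accelerate training of deep neural networks. NeurIPS 2016.
\bibitem{WWB} X. Wu, R. Ward, L. Bottou. WNGrad: learn the learning rate in gradient descent. 2018.
\bibitem{ZWFL} B. Zhang, Z. Wang, H. Fu, J. D. Lee. Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120.
\bibitem{ZXDF} M. Zhou, W. Xu, S. S. Du, M. Fazel. Learning orthogonal multi-index models beyond small initialization. arXiv:2609.10879.
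\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:approx}}\label{app:approx}

\subsection{Proof of Lemma~\ref{lem:approx}}

Let $\mu=e^{-M(1+b^2)}\pi_0\otimes\gamma$. If $\pi$ is $M$-regular, then $\Sigma_\pi\succeq\Sigma_\mu$, and hence $\cA_\pi\le\cA_\mu$. By the spectral theorem, $\cA_\mu(\lambda)\to0$ provided that $\Sigma_\mu$ is injective.

Suppose that $\Sigma_\mu R=0$. For $\pi_0$-almost every $u$ we have $\ip R{\phi_{u,b}}=0$ for almost every $b$, and so for every $b$ by continuity. Differentiating twice in $b$, in the sense of distributions, gives $\EE[R(z)\mid\ip uz]=0$. Thus for each $l$, the homogeneous polynomial that equals $\ip R{h_l(\ip u\cdot)}$ on the sphere vanishes $\pi_0$-almost everywhere. It is therefore zero. Hence $R=0$.

Now let $r=1$ and let $f_*$ be Lipschitz. We may assume that $\epsilon\le1/2$. Mollify $f_*$ at scale $\sqrt\epsilon/C$ and multiply it by a smooth cutoff at $|z|=C\sqrt{\log(1/\epsilon)}$. The resulting function $g$ has compact support and satisfies $\|f_*-g\|^2\le\epsilon/2$ and $\|g''\|_\infty\le C'/\sqrt\epsilon$. It has the representation
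\[
g(z)=\int g''(-b)\,\phi(z+b)\,db .
\]
Since $\pi_0$ is uniform on $\{\pm1\}$, we may take $h(-1,b)=0$ and $h(1,b)=2g''(-b)e^{M(1+b^2)}/\gamma(b)$. Then $\int h^2d\mu$ is polynomial in $1/\epsilon$, which gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}

Write $\alpha_j=\sqrt Nc_j$, $\phi_j^t=\phi_{u_j,b_j(t)}$ and $R_t=f_*-\bar G_t$. Let $\hat\Sigma_t=\frac1N\sum_j\phi_j^t\otimes\phi_j^t$, and let $|\cdot|_N$ denote the root mean square over $j$. The updates are
\[
\alpha_j(t+1)=\alpha_j(t)+\tfrac12\ip{R_t}{\phi_j^t},\qquad
b_j(t+1)=b_j(t)+\frac{\alpha_j(t)}{2N}\ip{R_t}{\phi'(\ip{u_j}\cdot+b_j(t))}.
\]
Since $\ip uz+b\sim\cN(0,2)$, we have $\tr\Sigma_\pi=1$ and $\EE\|\phi_{u,b}\|^4\le6$. Let $e=\sqrt{12/(\delta N)}$. By Chebyshev's inequality, with probability at least $1-\delta$,
\[
\|\hat\Sigma_0-\Sigma_\pi\|_{\rm HS}\le e\qquad\text{and}\qquad\tr\hat\Sigma_0\le1+e\le2 .
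\]

On this event, we show by induction that $\|R_t\|\le2$ and $|b(t)-b(0)|_N\le1$ for $t\le T$. Suppose that both bounds hold up to some time $t<T$. Then the root mean square of the norms $\|\phi_j^t\|$ is at most $3$, and the updates give
\[
|\alpha(t+1)|_N\le3(t+1),\qquad |b(t+1)-b(t)|_N\le\frac{3t}N,\qquad |b(t+1)-b(0)|_N\le\frac{3T^2}{2N}\le1 .
\]
The ReLU is $1$-Lipschitz, so $\|\hat\Sigma_t-\hat\Sigma_0\|\le6|b(t)-b(0)|_N\le9T^2/N$. Moreover,
\[
R_{t+1}=(I-\tfrac12\hat\Sigma_t)R_t-\frac1N\sum_j\alpha_j(t+1)(\phi_j^{t+1}-\phi_j^t),
\]
and the last term has norm at most $9T^2/N$. It follows that
\[
\|R_{t+1}-(I-\tfrac12\Sigma_\pi)R_t\|\le e+18T^2/N .
\]
The operator $I-\frac12\Sigma_\pi$ is a contraction, so
\[
\|R_{t+1}-(I-\tfrac12\Sigma_\pi)^{t+1}f_*\|\le Te+18T^3/N\le1 .
\]
This closes the induction. Finally, $(1-x/2)^{2T}\le(1+Tx/2)^{-1}$ on $[0,1]$, which gives $\|(I-\frac12\Sigma_\pi)^Tf_*\|^2\le\cA_\pi(2/T)$. \qed

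\section{Proof of Lemma~\ref{lem:grad}}\label{app:grad}

Condition on the current parameters and drop the index $j$.

\emph{The network's output.} The vector $\widehat\EE[G\phi'\Pi x]$ has a mean of norm at most $\|G\|$, by Bessel's inequality. Its variance is at most $\EE[G^2\|x\|^2]/n=O_P(\|c\|^2d/n)$. It is therefore $O_P(n^{-1/2})$. The same holds for $\widehat\EE[G\phi]$.

\emph{The population gradient.} On the sphere,
\[
\EE[y\,\phi(\ip wx+b)]=\sum_{l\ge s}\beta_l(b)P_l(m).
\]
This is $O_P(\lambda^s)$, and the batch average has variance $O_P(1/n)$. The claim on $\hat V$ follows. Taking the spherical gradient gives
\[
\EE[y\phi'\Pi x]=\Pi U\sum_{l\ge s}\beta_l(b)\nabla P_l(m).
\]
We have $\sum_ll\beta_l^2=\EE\phi'^2\le1$ and $\|\nabla P_l(m)\|\le l\|m\|^{l-1}$. For $\|m\|\le1/2$, these bounds justify termwise differentiation and show that the terms with $l>s$ sum to $O(\|m\|^s)$. Removing $\Pi$ also changes the vector by $O(\|m\|^s)$.

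\emph{The fluctuations.} Split $\Pi x=x'+x''$, where $x''$ is the projection of $x$ onto $\spn(U,w)^\perp$. The vector $x''$ is independent of $(y,\ip wx)$. Hence $\widehat\EE[y\phi'x']$ has the mean computed above. It lies in a space of dimension at most $r$, so it fluctuates by $O_P(n^{-1/2})$.

Put $Z=\widehat\EE[y\phi'x'']$. Given the values $(y_i,\ip w{x_i})$, it is an isotropic Gaussian vector in dimension at least $d-r-1$, with variance $\widehat\EE[y^2\phi'^2]/n$ in each coordinate. Since $y$ has a fourth moment, Chebyshev's inequality and the Hermite expansion of $f_*^2$ give
\[
\widehat\EE[y^2\phi'^2]=\nu(b)^2+O(\|m\|)+O_P(n^{-1/2}).
\]
Concentration of the $\chi^2$ law now gives the norm of $Z$. \qed

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

We will choose $T$ and $N_0$ so that, for each $N\ge N_0$, the success probability has lower limit at least $1-\delta/2$ along every sequence with
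\begin{equation}\label{eq:seq}
d\to\infty,\qquad A\to\infty,\qquad A\le\log d .
\end{equation}
This suffices. Indeed, if every integer $A$ failed for infinitely many $d$, we could choose a failing sequence that satisfies \eqref{eq:seq}.

\subsection{Large norms freeze the directions}

The next lemma applies to both networks. For \eqref{eq:net2}, the reduced loss is defined as in \eqref{eq:reduced}, with $\bar G=c_0+N^{-1/2}\sum_jc_j\phi_j(\ip{u_j}\cdot)$.

\begin{lemma}[Freezing]\label{lem:freeze}
Let $n/d\to\infty$, and let the step size be a fixed constant from time $t_0$ on. Suppose that at time $t_0$ the scalar parameters are $O_P(1)$, and that for all $j$,
\[
\|v_j\|\ge d\ \text{ w.h.p.},\qquad w_j=Uu_j+o_P(1),
\]
where the $u_j\in\RR^r$ are random unit vectors. Let $\bar G_T$ be obtained by $T$ steps of gradient descent on the reduced loss with directions $u_j$, started within $o_P(1)$ of these scalar parameters. Then for fixed $T$,
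\[
\|G_{t_0+T}-F^*\|=\|\bar G_T-f_*\|+o_P(1).
\]
\end{lemma}

\begin{proof}
We show that the hypotheses persist for one step, and that the scalar parameters stay within $o_P(1)$ of the reduced iterates.

Given the past, each batch average in \eqref{eq:updates} has mean $O_P(1)$ and variance $O_P(d/n)$. For the mean of $\hat g_j$, this uses Bessel's inequality. By \eqref{eq:geom}, $\|v_j\|$ does not decrease and $w_j$ moves by $O_P(d^{-2})$.

Up to $o_P(1)$, the scalar updates equal their conditional means. These means are polynomials in $c$ whose coefficients are inner products among $F^*$, the constant function, the features and their derivatives. The maps
\[
(w,b)\mapsto\phi(\ip w\cdot+b)\qquad\text{and}\qquad(w,b)\mapsto\phi'(\ip w\cdot+b)
\]
are uniformly continuous into $L^2$, for unit $w$. The modulus does not depend on $d$, since comparing two points involves only a two-dimensional Gaussian. The same holds for the polynomial features.

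We may therefore replace $w_j$ by $Uu_j$ at a cost of $o_P(1)$. The result is the gradient step on the reduced loss, which is a continuous function of $(u,c,b)$. The conclusion follows by induction.
\end{proof}

\subsection{The first $L$ steps}

Let $\Psi=\nabla P_s$, and let $\Psi^L$ be its $L$-fold composition. If $s\ge2$, Assumption~\ref{ass:nondeg} implies that the Jacobian of $\Psi$ is nonzero almost everywhere. So $\Psi$ maps laws with a density to laws with a density. If $s=1$, then $r=1$ and $\Psi$ is a nonzero constant.

Let $\pi_0$ be the law of $\pm\Psi^L(g)/\|\Psi^L(g)\|$, where $g\sim\gamma_r$ and the sign is fair. In both cases it satisfies the requirements of Section~\ref{sec:approx}.

\begin{proposition}[Alignment]\label{prop:align}
Along \eqref{eq:seq}, there are random unit vectors $u_j$ such that
\[
w_j(L)=Uu_j+o_P(1),\qquad \|v_j(L)\|\ge d\ \text{ w.h.p.},\qquad c(L)=o_P(1),\qquad b(L)=b(0)+o_P(1).
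\]
The pairs $(u_j,b_j(0))_{j\le N}$ converge jointly in law. Given a standard normal variable $W_0$, their limits are i.i.d.\ from a $C(1+W_0^2)$-regular law, where $C$ is universal.
\end{proposition}

\begin{proof}
\emph{Scales.} Put $\lambda_0=d^{-1/2}$ and $\lambda_{t+1}=\lambda_t^{s-1}\sqrt{n/d}$. With $q_0=0$ we have $q_{t+1}=(s-1)q_t+1$, so
\[
\lambda_t=(1+o(1))\,A^{q_t/2}\,d^{-1/2+q_t/(2q_L)} .
\]
Thus $\lambda_t\to0$ for $t<L$, while $\lambda_L\to\infty$. Also $\sqrt d\,\lambda_t\to\infty$ for $t\ge1$.

In setting (i), put $(e_0,e_1,e_2)=(2,1,-1)$. In setting (ii), put $e_t=4(L-t)-1$. In both settings $e_t-e_{t+1}\ge1$ and $e_L=-1$.

For each neuron, whose index we drop, let $g=\sqrt d\,U^\top v(0)/\rho$. This vector has law $\gamma_r$. Write $b=b(0)$ and define
\[
\varsigma_t=\sign\big(c(t)\beta_s(b)\big),\qquad z_0=g,\quad z_{t+1}=\varsigma_t\Psi(z_t),\qquad
k_0=1,\quad k_{t+1}=k_t^{s-1}\frac{|\beta_s(b)|}{\nu(b)} .
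\]
The variable $k_t\|z_t\|$ is almost surely positive, and its law does not depend on $d$.

\emph{Induction.} We prove the following statements for all neurons and all $t<L$.
\begin{enumerate}
\item[(a)] W.h.p., $\|v(t)\|$ is within a factor $d^{(2s+4)(t+1)}$ of $\omega^{e_t}$.
\item[(b)] We have $c(t)=O_P(n^{-1/2})$ and $b(t)=b+o_P(1)$. W.h.p., $\eta_t|c(t)|/\sqrt N$ is within a factor $d^{s+1}$ of $\omega^{e_t+e_{t+1}}$.
\item[(c)] We have $m(t)/\lambda_t=k_tz_t+o_P(1)$.
\end{enumerate}
All three hold at $t=0$. Assume that they hold up to time $t$.

Since $n^{-1/2}/\lambda_t^{s-1}=1/(\sqrt d\lambda_{t+1})\to0$, Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:step}
\sign(c(t))\,\hat g=\nu(b)\sqrt{d/n}\,\Big(\lambda_{t+1}\big(k_{t+1}Uz_{t+1}+o_P(1)\big)+Z'\Big),
\end{equation}
where $U^\top Z'=0$ and $\|Z'\|=1+o_P(1)$. In particular, $\|\hat g\|\in[d^{-s-1},d]$ w.h.p.

By (a) and (b), the step length $\Delta$ is within a factor $d^{(2s+4)(t+2)-2}$ of $\omega^{e_{t+1}}$. Hence
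\[
\frac{\|v(t)\|}{\Delta}\le\omega\,d^{(2s+4)(2L+1)}\le\omega^{1/2}=o(d^{-1/2}).
\]
Now \eqref{eq:geom} gives (a) at time $t+1$. It also shows that $w(t+1)$ is the direction of the vector \eqref{eq:step}, up to an error $o(d^{-1/2})$. If $t+1<L$, then $\lambda_{t+1}\to0$ and $Z'$ determines the norm in \eqref{eq:step}. This gives (c) at time $t+1$.

It remains to check (b) when $t+1<L$. The biases move by $O_P(n^{-1/2})$. In setting (ii), $\eta_t\le\omega^8$, so $c(t+1)=c(0)+O_P(\omega^8)$. Then (b) follows from the identity $e_t+e_{t+1}=8(L-1-t)+2$.

In setting (i), only $c(1)=c(0)+\hat V/(2\sqrt N)$ is concerned. Condition on the initialization, and let $\psi(b)$ and $\tau(b)^2$ be the mean and variance of $\phi(z+b)$ for $z\sim\gamma_1$. Consider the vector
\[
\big(y\,\phi(\ip{w_j}x+b_j)\big)_{j\le N}.
\]
It has bounded third moments. Its mean is $O_P(d^{-s/2})$, which is $o_P(n^{-1/2})$ because $s\ge2$. The Gram matrix of $(U,w_1,\dots,w_N)$ tends to the identity, so its covariance tends to
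\[
(1+\sigma^2)\big(\psi(b_j)\psi(b_k)+\mathbf 1_{j=k}\,\tau(b_j)^2\big).
\]
The contributions of $c(0)$ and $G_0$ are negligible. By Lyapunov's central limit theorem, jointly in $j$,
\begin{equation}\label{eq:clt}
2\sqrt{\frac{Nn}{1+\sigma^2}}\;c_j(1)\ \Longrightarrow\ \psi(b_j)W_0+\tau(b_j)W_j .
\end{equation}
Here $W_0,\dots,W_N$ are independent standard normal variables, independent of the initialization. The limit has no atom, and (b) follows.

\emph{The last step.} At $t=L-1$ we have $\lambda_L\to\infty$, so \eqref{eq:step} gives $w(L)=Uu+o_P(1)$ with $u=z_L/\|z_L\|$. Statement (a) at time $L$ gives $\|v(L)\|\ge d$. Lemma~\ref{lem:grad} and (b) give the claims on $c(L)$ and $b(L)$.

\emph{The law of the directions.} By homogeneity,
\[
u=\frac{\Psi^L(g)}{\|\Psi^L(g)\|}\prod_{t<L}\varsigma_t^{\,(s-1)^{L-1-t}} .
\]
In setting (ii), w.h.p.\ every $\varsigma_t$ equals $\varsigma_0$, which is a fair sign independent of $(g,b)$. If $s$ is odd, then $q_L$ is odd and the product equals $\varsigma_0$. If $s$ is even, then $\Psi^L$ is an odd map and $g$ is symmetric. In either case the pairs $(u_j,b_j)$ are asymptotically i.i.d.\ with law $\pi_0\otimes\gamma$.

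In setting (i), the product is $\varsigma_1\varsigma_0^{s-1}$. By \eqref{eq:clt}, the limiting pairs are i.i.d.\ given $W_0$. Given $(W_0,g,b,\varsigma_0)$, each value of $\varsigma_1$ has probability at least $\Phi(-|W_0|\psi(b)/\tau(b))$.

We claim that $\psi(b)/\tau(b)\le2(1+|b|)$. For $b\ge0$, we have $\psi\le1+b$ and $\tau\ge\beta_1\ge1/2$. For $b<0$, the Cauchy--Schwarz inequality gives $\psi^2\le\frac12(\psi^2+\tau^2)$. Each sign therefore has probability at least $e^{-C(1+W_0^2)(1+b^2)}$, as required.
\end{proof}

\subsection{Conclusion of the proof}

Choose $M$ with $\PP(C(1+W_0^2)>M)\le\delta/4$. By Lemma~\ref{lem:approx}, choose $T$ so that $\cA_\pi(2/T)\le\epsilon/16$ for every $M$-regular $\pi$. Let $N_0=C'T^3/(\epsilon\delta)$, with $C'$ a large universal constant.

For $N\ge N_0$, apply Lemma~\ref{lem:fit} conditionally on $W_0$, with failure probability $\delta/4$. It shows that the reduced dynamics, started from the limit law in Proposition~\ref{prop:align}, satisfy $\|\bar G_T-f_*\|^2\le\epsilon/4$ with probability at least $1-\delta/2$.

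This error is a continuous function of $(u_j,b_j)_{j\le N}$. Proposition~\ref{prop:align} and Lemma~\ref{lem:freeze} therefore give
\[
\liminf\ \PP\big(\|G_{L+T}-F^*\|^2\le\epsilon\big)\ge1-\delta/2
\]
along \eqref{eq:seq}. The polynomial bounds on $T$ and $N_0$ follow from the second part of Lemma~\ref{lem:approx}. \qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

We again work along sequences that satisfy \eqref{eq:seq}. Let $\eta=1/(J+2)$ and $D=\binom{r+J}r$. There are $2p$ types $(o_j,\chi_j)$. By a Chernoff bound, each type occurs at least $D$ times, with probability at least $1-\delta/4$. We fix such an assignment of types.

Put $g_j=\sqrt d\,U^\top v_j(0)/\omega^2$, which has law $\gamma_r$. Set $a_{jl}=0$ for $1\le l<o_j$. While the output weights are $O_P(1)$, the Hermite identities and Chebyshev's inequality give
\begin{equation}\label{eq:grad2}
\hat g_j=\Pi_j\sum_{l=o_j}^Ja_{jl}\Big(U\nabla P_l(m_j)-\frac l{\sqrt N}\sum_{k\ne j}c_ka_{kl}\ip{w_k}{w_j}^{l-1}w_k\Big)+O_P\big(\sqrt{d/n}\big).
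\end{equation}
Here $k$ ranges over the hidden neurons, and the term $k=j$ is removed by $\Pi_j$. The error term is $o_P(d^{-(p-1)/2})$.

\subsection{Time 0: the scouts}

Let $k$ be a scout, and let $l$ be the least degree with $l\ge o_k$ and $P_l\ne0$. Since $P_p\ne0$, we have $l\le p$. All hidden output weights are at most $\omega$, so \eqref{eq:grad2} gives
\[
d^{(l-1)/2}\hat g_k=a_{kl}U\nabla P_l(g_k)+o_P(1).
\]
The step length is at least $\omega^{-1}d^{-p}$ w.h.p. By \eqref{eq:geom},
\[
\|v_k(1)\|\ge d\ \text{ w.h.p.},\qquad w_k(1)=Uu_k+o_P(1),\qquad u_k=\sign(a_{kl})\frac{\nabla P_l(g_k)}{\|\nabla P_l(g_k)\|}.
\]
Since $G_0=1+o_P(1)$ and $\EE y=0$, we also have $c_k(1)=-\eta a_{k0}/\sqrt N+o_P(1)$.

Define the increasing family of subspaces
\[
S_l=\spn\{u_k:\ k\text{ is a scout with }o_k\le l\}.
\]
Suppose that $P_l\ne0$. The vector $\nabla P_l(g)$ almost surely avoids any fixed proper subspace of the span of its values, because a nonzero polynomial vanishes only on a null set. There are at least $D\ge r$ scouts of each order. Hence, almost surely, $S_l\supseteq E_l$ for all $l$. In particular, $S_l=\RR^r$ for $l\ge p$.

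A follower $j$ has $c_j(0)=0$, so $v_j(1)=v_j(0)$. Its activation has mean zero, so $c_j(1)=o_P(1)$. Given the initialization, $\hat V_j$ is an average of $n$ i.i.d.\ variables with bounded third moments. Their variance tends to $(2+\sigma^2)\|\phi_j\|^2>0$. The Berry--Esseen theorem then gives $|c_j(1)|\ge1/n$ w.h.p.

\subsection{Time 1: the followers}

At this step the directions of the scouts move by $o_P(1)$, as in Lemma~\ref{lem:freeze}.

Let $j$ be a follower of order $l$. Since $c_j(0)=0$, this neuron did not affect the first update of any other neuron. So $w_j(1)=w_j(0)$ is independent of $(w_k(1))_{k\ne j}$ and of the $u_k$. It follows that $\ip{w_k}{w_j}=O_P(d^{-1/2})$ for all $k\ne j$. For a scout $k$, it follows further that
\[
\sqrt d\,\ip{w_k}{w_j}=\ip{u_k}{g_j}+o_P(1).
\]
Multiply \eqref{eq:grad2} by $d^{(l-1)/2}$. The terms of degree greater than $l$ become $o_P(1)$. So do the terms of the other followers, whose output weights are $o_P(1)$. We obtain
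\begin{equation}\label{eq:Q}
d^{(l-1)/2}\hat g_j=a_{jl}U\nabla Q_l(g_j)+o_P(1),\qquad
Q_l(m)=P_l(m)+\frac\eta N\sum_{\text{scouts }k:\ o_k\le l}a_{k0}a_{kl}\ip{u_k}m^l .
\end{equation}

\begin{lemma}[The residual is nondegenerate]\label{lem:nondeg}
Almost surely, $\nabla Q_1\neq0$. For $2\le l\le p$, conditionally on the scouts, $\nabla Q_l(g)$ almost surely has a density on $S_l$ when $g\sim\gamma_r$.
\end{lemma}

\begin{proof}
The vectors $u_k$ do not depend on the coefficients $a_{k0}$. Given all the other variables, the numbers $\kappa_k=\eta a_{k0}a_{kl}/N$ therefore have a joint density. This proves the claim for $l=1$.

Let $l\ge2$. The polynomial $Q_l$ depends only on the projection onto $S_l$. Choose $m$ with $\ip{u_k}m\ne0$ for all scouts. The Hessian on $S_l$ at $m$ is
\[
\nabla^2P_l(m)+l(l-1)\sum_k\kappa_k\ip{u_k}m^{l-2}u_ku_k^\top .
\]
Its determinant is a polynomial in $\kappa$. Take $\kappa_k=t\,\sign(\ip{u_k}m^{l-2})$ with $t$ large. The $u_k$ span $S_l$, so the Hessian is then positive definite. The polynomial is therefore not identically zero, and it is nonzero almost surely. Hence the Jacobian of $\nabla Q_l:S_l\to S_l$ is nonzero almost everywhere, which gives the density.
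\end{proof}

By \eqref{eq:Q} and the bound $|c_j(1)|\ge1/n$, the step length of a follower is at least $\omega^{-2}d^{-2p-2}$ w.h.p. Hence
\[
\|v_j(2)\|\ge d\ \text{ w.h.p.},\qquad w_j(2)=Uu_j+o_P(1),\qquad u_j=\pm\frac{\nabla Q_l(g_j)}{\|\nabla Q_l(g_j)\|}.
\]
The signs may depend on the data. The next lemma holds for all of them.

\subsection{The features span the link}

\begin{lemma}\label{lem:span}
Let $\mathcal V$ be the span of the constant function and the features $\phi_j(\ip{u_j}\cdot)$. Almost surely, for every choice of the followers' signs, $\mathcal V$ contains the part of $f_*$ of degree at most $J$.
\end{lemma}

\begin{proof}
There are finitely many sign patterns, so we fix one and condition on the scouts. We use the following fact. If $D$ independent random vectors in a space of dimension at most $D$ each avoid every fixed proper subspace almost surely, then they span the space almost surely.

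The followers of order $p$ have features in $\bigoplus_{l=p}^J\cH_l(\RR^r)$. On such a feature, a nonzero linear functional takes the value $\sum_la_{jl}\,\varphi_l(u_j)$, where the $\varphi_l$ are homogeneous polynomials that are not all zero. Some $\varphi_l(u_j)$ is almost surely nonzero. This follows from Lemma~\ref{lem:nondeg} if $p\ge2$, and from $r=1$ if $p=1$. The $a_{jl}$ have a density and are independent of $u_j$, so the value is almost surely nonzero. Thus $\mathcal V\supseteq\cH_l(S_l)$ for $p\le l\le J$.

Now descend from $l=p-1$ to $l=2$. A follower of order $l$ has $u_j\in S_l$. Its components of degree $l'>l$ lie in $\cH_{l'}(S_{l'})$, which is contained in $\mathcal V$. So $h_l(\ip{u_j}\cdot)\in\mathcal V$. By Lemma~\ref{lem:nondeg}, these functions span $\cH_l(S_l)$.

Finally, if $P_1\ne0$, a scout of order one has direction $\pm\nabla P_1/\|\nabla P_1\|$. Subtracting its constant and higher components shows that $\mathcal V\supseteq\cH_1(E_1)$. Since $S_l\supseteq E_l$, the lemma follows.
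\end{proof}

\subsection{Conclusion of the proof}

The hypotheses of Lemma~\ref{lem:freeze} hold at $t_0=2$. The reduced loss is a convex quadratic in $(c_0,\dots,c_N)$. Its Hessian has trace $1+\frac1N\sum_j\|\phi_j\|^2\le J+2=1/\eta$.

Let $\mu$ be the least nonzero eigenvalue of this Hessian, minimized over the sign patterns. It is positive, and its law depends on neither $d$ nor $A$. The conditional means of the first two scalar updates are bounded by constants. So, w.h.p., the reduced residual at time $2$ has norm at most some constant $B=B(N,J)$.

By Lemma~\ref{lem:span}, the squared distance from $f_*$ to $\mathcal V$ is at most $\epsilon/4$. Therefore
\[
\|\bar G_T-f_*\|^2\le\frac\epsilon4+(1-\eta\mu)^{2T}B^2 .
\]
Choose $T$ so that the last term is at most $\epsilon/4$ with probability at least $1-\delta/4$, for each of the finitely many assignments of types. Lemma~\ref{lem:freeze} then gives a success probability with lower limit at least $1-\delta/2$ along \eqref{eq:seq}. The argument at the start of Appendix~\ref{app:relu} provides $A$ and $d_0$. \qed

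\end{document}
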